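\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\wb}{\overline w}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact Asymptotics for the Objective Values\\ of the Stochastic Proximal Gradient Algorithm}
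\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosasco, Villa and V\~u proved that, on a strongly convex composite problem, the stochastic proximal gradient algorithm with step-sizes $\gamma_n$ has mean square error $O(\gamma_n)$. For the objective gap, which is a stronger criterion, the known bounds lose a logarithm. We show that in finite dimension, under nondegenerate noise with third moments, the expected gap of the last iterate is $O(\gamma_n)$ for every convex regularizer. For semialgebraic, or more generally definable, regularizers we prove that the expected gap divided by $\gamma_n$ converges, and we give a formula for the limit in terms of the shape of the small sublevel sets. Neither strict complementarity nor an active manifold is required.
\end{abstract}

\section{Introduction}

Many estimation problems ask to minimize $T=L+R$, where $L$ is smooth and known through noisy gradients, while $R$ is a convex penalty or constraint. The stochastic proximal gradient algorithm (SPG) is the basic method for this task. Its last iterate $w_n$ keeps the structure promoted by $R$, such as sparsity or low rank, whereas averages do not.

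The main theorem of Rosasco, Villa and V\~u \cite{RVV}, which extends \cite{BM}, bounds the distance from $w_n$ to the minimizer $\wb$ of a strongly convex objective. For $\gamma_n=c_1n^{-\vartheta}$ it gives $\E|w_n-\wb|^2=O(\gamma_n)$, provided that $c_1$ is large enough when $\vartheta=1$. When $R$ is not smooth this says little about $T(w_n)$. For $\vartheta=1$, the rate deduced in \cite{RVV} for Lipschitz objectives is $O(n^{-1/2})$. In this paper we determine the order of $\E T(w_n)-\min T$, and then its leading constant.

\subsection{Contribution and Previous Work}

Last-iterate bounds for objective values go back to \cite{SZ}. For strongly convex composite problems and step-sizes of order $1/n$, the best general bound we know is $O((\log n)/n)$, due to Liu and Zhou \cite{LZ}. Such logarithms cannot be avoided when the dimension grows with $n$. For the subgradient method this is proved in \cite{HLPR}, and in \cite{Any} for all horizon-free step-sizes. For smooth and composite convex problems with constant step-size it follows from the exact worst-case formulas of Grimmer and Shen \cite{GS} and of Condat and Richt\'arik \cite{CR}. The logarithm can be removed by tuning the step-sizes to a known horizon \cite{JNN,LZ,CR}. Koren and Segal \cite{KS} asked what happens in fixed dimension. A logarithm-free bound for the subgradient method on the real line, with constant step-size and additive i.i.d.\ noise, is given in \cite{BCCP}.

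A second line of work describes the law of the iterates on a fixed nonsmooth problem. Buche and Kushner \cite{BK} obtain reflected diffusions for box constraints. Davis, Drusvyatskiy and Jiang \cite{DDJ} prove asymptotic normality of averaged iterates when there is an active manifold, which in nonlinear programming amounts to strict complementarity. Scaling limits without a proximal step are studied in \cite{ZHCX,ZMM}. The first two results concern the diffusive scale, which does not determine $T(w_n)$. For instance, with an $\ell_1$ penalty, errors of size $\gamma_n$ off the support cost as much as errors of size $\sqrt{\gamma_n}$ on it.

We prove two results. Theorem~\ref{t:1} gives $\E T(w_n)-\min T=O(\gamma_n)$ in every finite dimension and for every convex $R$, with the step-sizes of \cite{RVV}. Theorem~\ref{t:2} gives the leading constant for definable $R$. Up to two correction terms, a direction in which $\{T\le\min T+\eta\}$ has length $\eta^\theta$ contributes $\theta/2$ times the variance of the noise in that direction.

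Several ideas are borrowed. The Moreau envelope with a parameter given by the remaining step-sizes is the potential of \cite{CR}, see also \cite{GS}. Iterating an estimate that holds with positive probability is the scheme of Krylov and Safonov \cite{KrS}. The elimination of fast variables follows Khasminskii's averaging principle \cite{Kha}, with monotonicity replacing smoothness and mixing. At each scale we use a stationarity identity of the kind studied in \cite{Yai}.

Section~\ref{s:set} describes the setting. The results are stated in Section~\ref{s:main}, proved in Section~\ref{s:proofs} and illustrated in Section~\ref{s:ex}. Three lemmas on monotone operators are proved in Appendix~\ref{s:app}.

\paragraph{Notation and basic definitions.}
The Euclidean norm is $|\cdot|$, and $\|X\|_p=(\E|X|^p)^{1/p}$. Convergence in law is written $\Rightarrow$, and $O_P$, $o_P$ have their usual meaning. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The class of proper lower semicontinuous convex functions is $\Gamma_0(\RR^d)$, and $\prox_f(x)$ is the minimizer of $f+\frac12|\cdot-x|^2$. A function is \emph{definable} if its epigraph belongs to a fixed o-minimal expansion of the real field \cite{vdD}. We use definable choice, and the fact that a definable function of one variable is piecewise continuous and has one-sided limits.

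\section{Problem setting and examples}\label{s:set}

\subsection{Problem}

\begin{problem}
Let $L\colon\RR^d\to\RR$ be $\mu$-strongly convex with $\beta$-Lipschitz gradient, and let $R\in\Gamma_0(\RR^d)$ be $\nu$-strongly convex, where $\mu,\nu\ge0$ and $\kappa=\mu+\nu>0$. Find the minimizer $\wb$ of $T=L+R$.
\end{problem}

\begin{algo}[SPG]
Let $(\A_n)$ be a filtration. Let $w_1$ be $\A_1$-measurable with $\E|w_1|^3<\infty$, let $G_n$ be $\A_{n+1}$-measurable, and let $\gamma_n>0$ be deterministic. Set
\[
w_{n+1}=\prox_{\gamma_nR}(w_n-\gamma_nG_n).
\]
\end{algo}

This is the algorithm of \cite{RVV} with relaxation parameters equal to one.

\begin{condition}
Let $\zeta_n=\nabla L(w_n)-G_n$, and let $\sigma,\underline\sigma,r_0>0$.
\begin{enumerate}
\item[(A1)] $\E[\zeta_n|\A_n]=0$.
\item[(A2)] $\E[|\zeta_n|^3|\A_n]\le\sigma^3(1+|w_n-\wb|^3)$.
\item[(A3)] $\E[\zeta_n\zeta_n^\top|\A_n]\succeq\underline\sigma^2I$ on the event $\{|w_n-\wb|\le r_0\}$.
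\item[(A4)] $\gamma_n\to0$ and $1/\gamma_{n+1}-1/\gamma_n\to2\delta$, where $0\le\delta<\kappa$.
\item[(A5)] $\|\zeta_n-\xi_n\|_2\to0$ for some identically distributed centered vectors $\xi_n$ with finite third moment and covariance $\Sigma\succ0$, where $\xi_n$ is $\A_{n+1}$-measurable and independent of $\A_n$.
\end{enumerate}
\end{condition}

The step-sizes $\gamma_n=c_1n^{-\vartheta}$ satisfy (A4) with $\delta=0$ if $0<\vartheta<1$. If $\vartheta=1$, then $\delta=1/(2c_1)$ and (A4) reads $2c_1\kappa>1$. This is implied by the condition under which \cite{RVV} obtains the rate $O(1/n)$.

\subsection{Special cases}

\begin{example}[Independent sampling]
Let $G_n=G(w_n,\omega_n)$ with i.i.d.\ samples $\omega_n$, as in the minimization of an expectation or of a finite sum, and suppose that (A1), (A2) and (A4) hold. Assume that $w\mapsto G(w,\omega_1)$ is continuous in $L^2$ at $\wb$ and that $G(\wb,\omega_1)$ has a nonsingular covariance. Then (A3) holds. Since $w_n\to\wb$ in $L^3$ by Lemma~\ref{l:basic}, so does (A5), with $\xi_n=\nabla L(\wb)-G(\wb,\omega_n)$.
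\end{example}

\begin{example}[Definable regularizers]
The $\ell_1$, group and nuclear norms, total variation, and the indicator functions of polyhedra and of semidefinite constraints are semialgebraic. Entropies and real powers are definable in the real exponential field.
\end{example}

\section{Main results and discussion}\label{s:main}

\subsection{Convergence rate of the objective values}

\begin{theorem}\label{t:1}
Suppose that (A1)--(A4) hold. There are $C$ and $n_*$ such that, for all $n\ge n_*$ and $M\ge1$,
\[
\PP\big(T(w_n)-\min T>M\gamma_n\big)\le CM^{-6/5}.
\]
In particular, $\E T(w_n)-\min T=O(\gamma_n)$.
\end{theorem}

Since $T(w)-\min T\ge\frac\kappa2|w-\wb|^2$, this conclusion implies the mean square rate of \cite{RVV}. For $\gamma_n=c_1/n$ it replaces the rates $n^{-1/2}$ of \cite{RVV} and $(\log n)/n$ of \cite{LZ} by $1/n$. It also gives faster rates for the iterates in the directions where $T$ grows faster. Indeed, by convexity, for every vector $e$,
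\[
\E|\scal e{w_n-\wb}|\le C\max\{|\scal e{w-\wb}|:\ T(w)\le\min T+\gamma_n\}.
\]
The hypotheses are stronger than those of \cite{RVV}, which allows Hilbert spaces, relaxation, degenerate noise and only two moments. Our constant depends on the dimension.

\subsection{The exact constant}

\begin{assumption}\label{a:def}
The function $R$ is definable, and $\nabla L$ is differentiable at $\wb$, with derivative $H$.
\end{assumption}

Restricting to the affine hull of $\dom R$, we may suppose that $\dom R$ has nonempty interior. The local model of $T-\min T$ is the definable, $\kappa$-strongly convex function
\[
f(x)=R(\wb+x)-R(\wb)+\scal{\nabla L(\wb)}x+\tfrac12\scal{Hx}x,\qquad \min f=f(0)=0 .
\]
A \emph{system of axes} consists of an orthonormal basis $(e_j(\eta))_{j\le d}$ and of lengths $\ell_j(\eta)>0$, definable in $\eta$, with the following property. In the coordinates $\scal x{e_j(\eta)}/\ell_j(\eta)$, the set $\{f\le\eta\}$ lies in a fixed ball and contains a ball of fixed radius, for all small $\eta$. The principal axes of the John ellipsoid of $\{f\le\eta\}$ form such a system.

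We have $\eta\{f\le1\}\subset\{f\le\eta\}\subset\{|x|^2\le2\eta/\kappa\}$, so that $c\eta\le\ell_j(\eta)\le C\sqrt\eta$. We call the axis $j$ \emph{linear} if $\ell_j(\eta)\asymp\eta$. The limits
\[
e_j=\lim_{\eta\downarrow0}e_j(\eta),\qquad\theta_j=\lim_{\eta\downarrow0}\frac{\log\ell_j(\eta)}{\log\eta}\in[\tfrac12,1]
\]
exist, by definability and Lemma~\ref{l:scales}.

\begin{theorem}\label{t:2}
Suppose that (A1)--(A5) and Assumption~\ref{a:def} hold. Then the limits
\[
\mathcal V=\lim_{n\to\infty}\frac{\E T(w_n)-\min T}{\gamma_n},\qquad
\mathcal D=\lim_{n\to\infty}\frac{\E|w_n-\wb|^2}{\gamma_n}
\]
exist and depend only on $f$, $\delta$ and the law of $\xi_1$. For any system of axes,
\begin{equation}\label{e:formula}
\mathcal V=\frac12\sum_{j=1}^d\theta_j\scal{\Sigma e_j}{e_j}+\frac\delta2\,\mathcal D-\frac12\,\mathcal J,
\qquad 0\le\mathcal J\le\sum_{j\ \mathrm{linear}}\scal{\Sigma e_j}{e_j}.
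\end{equation}
Here $\mathcal J$, defined in \eqref{e:VJ}, is the stationary mean square of the subgradient along the linear axes.
\end{theorem}

Thus $\mathcal V>0$ as soon as one axis is not linear, and the order in Theorem~\ref{t:1} is then exact. If $\delta=0$ and no axis is linear, then $\mathcal V=\frac12\sum_j\theta_j\scal{\Sigma e_j}{e_j}$. If moreover $\Sigma=I$, then $2\mathcal V$ is the exponent of the volume of $\{f\le\eta\}$, which is the analogue of the learning coefficient of Bayesian statistics \cite{Wat}. In general, $\mathcal D$ and $\mathcal J$ are integrals against stationary laws constructed in the proof, and we have no closed form for them.

\section{Proof of the Main Results}\label{s:proofs}

We assume that $\wb=0$ and $\min T=0$. We often use the Taylor bound
\begin{equation}\label{e:cube}
|x+y|^3\le|x|^3+3|x|\scal xy+3(|x|+|y|)|y|^2 .
\end{equation}

\begin{lemma}\label{l:basic}
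Assume (A1), (A2) and (A4). Then $\E|w_n|^3=O(\gamma_n^{3/2})$. If $\gamma_n\beta\le1/2$, then for all $y\in\dom T$,
\begin{equation}\label{e:B}
|w_{n+1}-y|^2+2\gamma_n\big(T(w_{n+1})-T(y)\big)\le|w_n-y|^2+2\gamma_n\scal{\zeta_n}{w_n-y}+2\gamma_n^2|\zeta_n|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=w_{n+1}-w_n$. We have $-\Delta/\gamma_n-G_n\in\partial R(w_{n+1})$ and $L(w_{n+1})-L(y)\le\scal{\nabla L(w_n)}{w_{n+1}-y}+\frac\beta2|\Delta|^2$. Together with $2\gamma_n\scal{\zeta_n}\Delta\le2\gamma_n^2|\zeta_n|^2+\frac12|\Delta|^2$, these give \eqref{e:B}.

For large $n$, $(1+\gamma_n\nu)|w_{n+1}|\le|x+\gamma_n\zeta_n|$, where $x=w_n-\gamma_n(\nabla L(w_n)-\nabla L(0))$ satisfies $|x|\le(1-\gamma_n\mu)|w_n|$. Also $\gamma_n/\gamma_{n+1}=1+2\delta\gamma_n+o(\gamma_n)$. By \eqref{e:cube}, the finite numbers $s_n=\gamma_n^{-3/2}\E|w_n|^3$ satisfy
\[
s_{n+1}\le\big(1-3(\kappa-\delta)\gamma_n+o(\gamma_n)\big)s_n+C\gamma_n(1+s_n^{1/3}).
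\]
Hence they are bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

Fix a large $n$, and let $\gamma=\gamma_n$ and $n_0=n-\lfloor c/\gamma\rfloor$. The increments of $1/\gamma_t$ are bounded. Therefore, if $c$ is small, $n_0\ge n/2$ and $\alpha_t=\gamma_t/\gamma\in[\frac12,2]$ for $n_0\le t\le n$. Put
\[
z_t=\frac{w_t}\gamma,\qquad F(z)=\frac{T(\gamma z)}\gamma,\qquad k_t=2+\sum_{s=t}^n\alpha_s,\qquad
\phi_t=\min_y\Big\{F(y)+\frac{|y-z_t|^2}{2k_t}\Big\}.
\]
Let $y_t$ be the minimizer and $r_t=|z_t-y_t|$. Then $k_t\asymp n-t+1$ and $r_t^2\le2k_t\phi_t$. Inequality \eqref{e:B} holds with $(z_t,\alpha_t,F)$ in place of $(w_n,\gamma_n,T)$.

Let $\bar k_t=k_t+\alpha_t/2$ and $\epsilon=\alpha_t/\bar k_t$. Since $k_t\ge3\alpha_t/2$, we have $(1-\epsilon)^2/k_{t+1}\le1/\bar k_t$. Test the minimum defining $\phi_{t+1}$ at $(1-\epsilon)y_t+\epsilon z_{t+1}$, and use \eqref{e:B} at $y_t$. This gives
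\begin{equation}\label{e:env}
\phi_{t+1}-\phi_t\le-\frac{\alpha_tr_t^2}{4k_t\bar k_t}+\frac{\alpha_t\scal{\zeta_t}{z_t-y_t}}{\bar k_t}+\frac{\alpha_t^2|\zeta_t|^2}{\bar k_t}\le C|\zeta_t|^2 .
\end{equation}
Summing the third term produces the usual logarithm. The next lemma shows that, from any state, the envelope has a fixed chance of never rising by more than a constant.

\begin{lemma}\label{l:growth}
Suppose that (A1) holds and that $\E[|\zeta_t|^3|\A_t]\le C$ and $\E[\zeta_t\zeta_t^\top|\A_t]\succeq cI$ for $n_0\le t\le n$. There are $C_0,c_0>0$, depending only on these constants and on $d$, such that
\[
\PP\Big(\max_{s\le t\le n}\phi_t\le\phi_s+C_0\ \Big|\ \A_s\Big)\ge c_0\qquad(n_0\le s\le n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two reductions.} Let $\Lambda$ be a large constant. Up to the first time at which $r_t^2\le\Lambda k_t$, the conditional mean of the third term in \eqref{e:env} is absorbed by the first term. Up to that time,
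\[
\phi_t-\phi_s\le\mathcal M_t-c\langle\mathcal M\rangle_t+\mathcal M'_t ,
\]
where the martingale $\mathcal M$ sums the second terms and the martingale $\mathcal M'$ sums the centered third terms. The Dubins--Savage inequality \cite{DS} states that $\PP(\sup_t(\mathcal M_t-c\langle\mathcal M\rangle_t)\ge x)\le1/(1+cx)$. By Burkholder's inequality, $\E\max_t|\mathcal M'_t|^{3/2}\le C\sum_tk_t^{-3/2}\le C$. So $\phi$ rises by at most a constant during this phase, with conditional probability at least $1/2$. We may thus assume that $r_s^2\le\Lambda k_s$.

Let $k_*$ be a large constant, and let $s'$ be the first $t\ge s$ with $k_t\le k_*$. By the last bound in \eqref{e:env}, $\phi$ rises by at most $Ck_*$ after $s'$, with conditional probability at least $1/2$. It remains to treat the interval $[s,s']$ when $s<s'$. We condition on $\A_s$.

\emph{Step 2: an expanding box.} The convex function $\Psi=F+|\cdot-z_s|^2/(2k_s)-\phi_s$ has minimum $0$ at $y_s$. The set $\{\Psi\le1\}$ lies within $C\sqrt{k_s}$ of $z_s$. By John's theorem, the affine hull of $\dom F$ has orthonormal coordinates $z^j$, with a suitable origin, in which some box $S=\prod_j[-l_j,l_j]$ satisfies $S\subset\{\Psi\le1\}\subset d^{3/2}S$. Thus $F\le\phi_s+1$ on $S$. For $z\in\dom F$, the point $y_s+(z-y_s)/(1+\Psi(z))$ lies in $\{\Psi\le1\}$. Hence $|z^j|\le Cl_j(1+\Psi(z))$, and
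\begin{equation}\label{e:low}
F(z)-\phi_s\ge c\sum_j\frac{|z^j|}{l_j}-\frac{\dist(z,S)^2}{k_s}-C .
\end{equation}
Define increasing boxes $S_t\subset S$ with half-sides $l_{j,t}=(l_j-l_j^{1/2}k_t^{1/4})_+$, and set
\[
\rho_t=\dist(z_t,S_t),\qquad X_t=\frac{\rho_t}{\sqrt{k_t}},\qquad
\omega_t=\min_j\max\Big\{\frac{l_j}{\sqrt{k_t}},\frac{\sqrt{k_t}}{l_j}\Big\}^{1/2}.
\]
Then $X_s\le C$ and $\phi_t\le\phi_s+1+X_t^2/2$. Summing over dyadic ranges of $k_t$, separately for each $j$, gives
\begin{equation}\label{e:omega}
\sum_tk_t^{-1}\omega_t^{-1/2}\le C .
\end{equation}

Let $y$ be the projection of $z_t$ on $S_t$, and let $x_j=(|z^j_{t+1}|-l_{j,t+1})_+$. Then $\sum_jx_j\ge\rho_{t+1}$ and
\[
|z_{t+1}-y|^2\ge\rho_{t+1}^2+2\sum_jx_j(l_{j,t+1}-l_{j,t}).
\]
If $l_j\ge\sqrt{k_t}$, then $l_{j,t+1}-l_{j,t}\ge c\,\omega_t/\sqrt{k_t}$. Otherwise $1/l_j\ge\omega_t/\sqrt{k_t}$. So \eqref{e:B} and \eqref{e:low} give
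\[
\Big(1-\frac4{k_s}\Big)\rho_{t+1}^2+\frac{c\,\omega_t}{\sqrt{k_t}}\,\rho_{t+1}\le|z_t-y+\alpha_t\zeta_t|^2+C(1+|\zeta_t|^2).
\]
Divide by $k_t$ and raise to the power $3/2$. On the left, use $(a+b)^{3/2}\ge a^{3/2}+a^{1/2}b$ and $\omega_t\asymp\omega_{t+1}$. On the right, use \eqref{e:cube} in $\RR^{d+1}$. Write $z_t-y=\rho_t\mathsf n_t$ with $|\mathsf n_t|=1$, and let $\chi_t=-\scal{\zeta_t}{\mathsf n_t}$. We obtain
\begin{equation}\label{e:X}
X_{t+1}^3+\frac{c\,\omega_{t+1}X_{t+1}^2}{k_{t+1}}\le\Big(1+\frac C{k_t}\Big)\Big(X_t^3-\frac{3\alpha_tX_t^2\chi_t}{\sqrt{k_t}}+\frac{CX_t(1+|\zeta_t|^2)}{k_t}+\frac{C(1+|\zeta_t|^3)}{k_t^{3/2}}\Big).
\end{equation}

\emph{Step 3: a change of measure of bounded cost.} The restoring term in \eqref{e:X} is weak only when $\sqrt{k_t}$ is comparable to some $l_j$. At those times we tilt the noise. Let $\omega_*$ be a large constant, with $k_*\ge16\omega_*^2$, and let $\epsilon_t=\omega_*k_t^{-1/2}\mathbf 1_{\{\omega_t\le\omega_*\}}$. Let $\widetilde\PP$ have density
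\[
\prod_{s\le t<s'}\big(1+\epsilon_t(\sgn\chi_t-\E[\sgn\chi_t|\A_t])\big).
\]
Each factor lies in $[\frac12,\frac32]$. By \eqref{e:omega}, the second moment of the density is at most $\exp(\sum_t\epsilon_t^2)\le\exp(C\omega_*^{5/2})$. The moment assumptions and the Cauchy--Schwarz inequality give $\widetilde\E[\chi_t|\A_t]=\epsilon_t\E[|\chi_t|\,|\A_t]\ge c\epsilon_t$.

Fix a constant $\bar X$ with $\bar X^3\ge2(X_s^3+1)$. Let $\varsigma$ be the first time at which $X_t>\bar X$ or $t=s'$. Sum \eqref{e:X} over $s\le t<\varsigma$ under $\widetilde\PP$. With constants that now depend on $\bar X$, each time $t>s$ contributes at most
\[
\frac{CX_t-c\max\{\omega_t,\omega_*\}X_t^2}{k_t}+\frac C{k_t^{3/2}}\le\frac C{k_t\sqrt{\omega_t\omega_*}}+\frac C{k_t^{3/2}},
\]
and time $s$ contributes at most $C/k_*$. By \eqref{e:omega},
\[
\widetilde\E X_\varsigma^3\le X_s^3+C\omega_*^{-1/2}+Ck_*^{-1/2}\le X_s^3+1,
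\]
if first $\omega_*$ and then $k_*$ are chosen large. So the event $\{X_t\le\bar X\text{ on }[s,s']\}$ has $\widetilde\PP$-probability at least $1/2$. By the Cauchy--Schwarz inequality, its $\PP$-probability is at least $\frac14\exp(-C\omega_*^{5/2})$. On this event, $\phi_t\le\phi_s+1+\bar X^2/2$ on $[s,s']$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Let $\phi^*=\max_{n_0\le t\le n}\phi_t$. By \eqref{e:B} at $y_n$, we have $F(z_{n+1})\le C(\phi^*+|\zeta_n|^2)$. By Lemma~\ref{l:basic}, $\|\zeta_t\|_3\le C$ and $\|\phi_{n_0}\|_{3/2}\le C\|w_{n_0}\|_3^2/\gamma\le C$. It suffices to prove that $\PP(\phi^*>M)\le CM^{-6/5}$ for large $M$.

Let $\Xi=\sum_t|\zeta_t|^2/k_t$, so that $\|\Xi\|_{3/2}\le C\log(1/\gamma)$. The second terms in \eqref{e:env} have quadratic variation at most $C\phi^*\Xi$. Burkholder's inequality gives
\[
\|\phi^*\|_{3/2}\le C+C\|\Xi\|_{3/2}+C\|\phi^*\|_{3/2}^{1/2}\|\Xi\|_{3/2}^{1/2}.
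\]
Thus $\|\phi^*\|_{3/2}\le C\log(1/\gamma)$, which settles the case $M\ge\gamma^{-1/2}$.

Let $M<\gamma^{-1/2}$. By strong convexity, $\phi_t\le M$ implies $|w_t|^2\le C\gamma M\le r_0^2$. Hence the event $\{\phi^*>M\}$ is unchanged if $\zeta_t$ is replaced by an independent standard Gaussian vector whenever $t\ge n_0$ and $|w_t|>r_0$. After this change, Lemma~\ref{l:growth} applies.

Outside an event of probability $CM^{-6/5}$, we have $\phi_{n_0}\le M/2$ and $|\zeta_t|\le M^{2/5}\sqrt{k_t}$ for all $t$. Then \eqref{e:env} gives $\phi_{t+1}-\phi_t\le CM^{9/10}$ as long as $\phi_t\le M$. Define $t_0=n_0$ and $t_{l+1}=\inf\{t>t_l:\phi_t>\phi_{t_l}+C_0\}$. For $\phi^*$ to exceed $M$, at least $cM^{1/10}$ of these stopping times must be finite. By Lemma~\ref{l:growth}, this has probability at most $(1-c_0)^{cM^{1/10}}$.
\end{proof}

\subsection{The scales of a definable objective}

From now on the hypotheses of Theorem~\ref{t:2} are in force. We group the axes according to the order of their lengths. This gives definable scales
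\[
\eta^{-1/2}=a_1\gg a_2\gg\dots\gg a_m=1\qquad(\eta\downarrow0),
\]
such that each $\ell_j$ is of the order of one $\eta a_i$. Let $E^i$ be the span of the corresponding vectors $e_j$. The spaces $E^1$ and $E^m$ are allowed to be trivial. We write $v^i$, $v^{\le i}$ and $v^{>i}$ for the components of $v$ in $E^1\oplus\dots\oplus E^m$, and $\Sigma_i$ for the covariance of $\xi_1^i$.

Let $D=D_\eta$ be multiplication by $a_i$ on $E^i$. Let $Q_\eta$ be the orthogonal map with $Q_\eta e_j=e_j(\eta)$, so that $Q_\eta\to I$. Set
\[
A_\eta=\eta\,Q_\eta D_\eta,\qquad\Phi_\eta(v)=f(A_\eta v)/\eta .
\]

\begin{lemma}\label{l:scales}
\begin{enumerate}
\item[(i)] We have $|v|\le C(1+\Phi_\eta(v))$. The functions $\Phi_\eta$ epi-converge to some $\Phi\in\Gamma_0(\RR^d)$, whose domain has a nonempty interior $O$. The convergence is locally uniform on $O$.
\item[(ii)] If $h_\eta\in\partial\Phi_\eta(v_\eta)$ and $(v_\eta,h_\eta)\to(v,h)$, then $h\in\partial\Phi(v)$ and $\Phi_\eta(v_\eta)\to\Phi(v)$.
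\item[(iii)] There is a block lower triangular matrix $\Theta$ such that $\Phi(s^\Theta v)=s\Phi(v)$ for all $s>0$. Its diagonal blocks are $\theta^{(i)}I$, where $\theta^{(i)}$ is the common value of $\theta_j$ on the $i$-th group of axes. Moreover,
\begin{equation}\label{e:euler}
\Phi(v)=\scal h{\Theta v}\qquad\text{for all }h\in\partial\Phi(v).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $v/(1+\Phi_\eta(v))$ lies in the uniformly bounded set $\{\Phi_\eta\le1\}$. The distance from a given point to the epigraph of $\Phi_\eta$ is bounded and definable in $\eta$, so it converges. Thus the epigraphs converge, and $\Phi\le1$ on a ball. Local uniform convergence on the interior of the domain holds for any epi-convergent family of convex functions \cite[Theorem 7.17]{RW}.

(ii) Pass to the limit in $\Phi_\eta(v'_\eta)\ge\Phi_\eta(v_\eta)+\scal{h_\eta}{v'_\eta-v_\eta}$, where $v'_\eta\to v'$ and $\Phi_\eta(v'_\eta)\to\Phi(v')$. Take first $v'=v$, and then $v'$ arbitrary.

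(iii) The matrix $\Gamma_{\eta,s}=A_\eta^{-1}A_{s\eta}$ satisfies $\Phi_\eta\circ\Gamma_{\eta,s}=s\Phi_{s\eta}$. It maps a ball of fixed radius into $\{\Phi_\eta\le s\}$, so it is bounded and has a limit $\Gamma_s$. The map $s\mapsto\Gamma_s$ is a definable group homomorphism, hence continuous. So $\Gamma_s=s^\Theta$ for some $\Theta$, and $\Phi\circ s^\Theta=s\Phi$.

The $(i,i')$ block of $\Gamma_{\eta,s}$ is $s\,a_{i'}(s\eta)/a_i(\eta)$ times the corresponding block of $Q_\eta^\top Q_{s\eta}$, which tends to $I$. So the diagonal blocks tend to scalars, and the blocks with $i'>i$ tend to zero. It follows that $\eta a_i(\eta)$ is regularly varying, with index $\theta^{(i)}$. Finally, $s\mapsto s\Phi(v)-\scal h{s^\Theta v}$ is minimal at $s=1$, which gives \eqref{e:euler}.
\end{proof}

Let $O_i=\{v^{\le i}:v\in O\}$, with $O_0=\{0\}$. By triangularity $\Theta$ acts on the first $i$ blocks, and $\overline{O_i}$ is invariant under $s^\Theta$. Consequently
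\begin{equation}\label{e:normal}
\scal{\mathsf n}{\Theta x}=0\quad\text{whenever $\mathsf n$ is normal to $\overline{O_i}$ at $x$}.
\end{equation}
Also $\overline{O_1}$ is a cone, since $\theta^{(1)}=1/2$.

\subsection{Monotone differential inclusions}

The following three lemmas are proved in the Appendix. Let $B$ be a maximal monotone operator on a Euclidean space, whose domain has nonempty interior. For a continuous path $X$ in $\overline{\dom B}$ and a finite vector measure $K$ on $[0,\tau]$, we write $dK\in B(X)dt$ if
\begin{equation}\label{e:incl}
\scal{X-p}{dK-q\,dt}\ge0\quad\text{as a measure, whenever }q\in B(p).
\end{equation}
We set $K(t)=K([0,t])$.

\begin{lemma}\label{l:mon}
Let $b$ be a monotone map on a dense subset $U'$ of a nonempty open convex set $U$. For $x\in\overline U$, let
\[
B(x)=\{q:\ \scal{q-b(p)}{x-p}\ge0\ \text{for all }p\in U'\}.
\]
\begin{enumerate}
\item[(i)] $B$ is the unique maximal monotone extension of $b$ with domain in $\overline U$.
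\item[(ii)] It suffices to check \eqref{e:incl} for $p\in U'$ and $q=b(p)$. In that case the density of $K$ lies in $B(X)$ almost everywhere, and the singular part of $K$ is normal to $\overline U$ at $X$. Two such pairs satisfy $\scal{X-X'}{dK-dK'}\ge0$.
\end{enumerate}
\end{lemma}

Such an operator is locally bounded on $U$, and single-valued almost everywhere in $U$ \cite[Chapter 12]{RW}. We use the following theorem of C\'epa \cite{Cep}. For every continuous path $W$ with $W(0)=0$ and every $y\in\overline{\dom B}$, the system
\begin{equation}\label{e:sde}
Y=y+W-K,\qquad dK\in B(Y)dt
\end{equation}
has a unique solution, which depends continuously on $W$. When $W$ is a Brownian motion there is a unique strong solution, also if a Lipschitz drift is added. By monotonicity, $Y(t)$ is a nonexpansive function of $y$.

\begin{lemma}\label{l:erg}
Let $W$ be a nondegenerate Brownian motion. Suppose that $\int_0^\tau\E|Y(t)|^2dt=O(\tau)$ for one solution of \eqref{e:sde}. Then \eqref{e:sde} has a unique invariant law, which is absolutely continuous. The law of $Y(t)$ converges weakly to it, uniformly for $y$ in bounded sets.
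\end{lemma}

\begin{lemma}\label{l:split}
Let $W$ be a Brownian motion, let $\overline{\dom B}$ be a cone, and let $\eps=\tau/l$. Starting from $y$, repeat $l$ times the following operation: multiply by $(1-2\delta\eps)^{-1/2}$, then follow \eqref{e:sde} for time $\eps$. As $l\to\infty$, the final point converges in probability to the value at time $\tau$ of the solution of \eqref{e:sde} with the additional drift $\delta Y\,dt$. The convergence is uniform for $y$ in bounded sets.
\end{lemma}

\subsection{Elimination of the fast scales}

Consider the model iteration $x_k=\prox_{\eta f}(x_{k-1}+\eta\xi_k)$. In the variable $v=A_\eta^{-1}x$, and with $\xi_k$ now standing for $Q_\eta^\top\xi_k$, it is the case $i=0$ of
\begin{equation}\label{e:chain}
v_k^{\le i}=p,\qquad D(v_k-v_{k-1})^{>i}=(\xi_k-D^{-1}h_k)^{>i},\qquad h_k\in\partial\Phi_\eta(v_k).
\end{equation}
For $0\le i<m$ and $p\in O_i$, we call \eqref{e:chain} the \emph{$i$-chain at $p$}. It is well defined for small $\eta$. Indeed, $v_k$ minimizes $\Phi_\eta(v)+\frac12|D(v-v_{k-1})-\xi_k|^2$ on the affine space $\{v^{\le i}=p\}$, which meets the interior of $\dom\Phi_\eta$. Among the admissible $h_k$ we take the one of least norm. We say that $u$ lies \emph{above} $p$ if $u\in O$ and $u^{\le i}=p$. Throughout, $a=a_{i+1}$.

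Let $u$ lie above $p$, and put $Z_k=D(v_k-u)$. The functions $\Phi_\eta$ are uniformly bounded near $u$. Therefore $\scal{h_k}{v_k-u}\ge\Phi_\eta(v_k)+c|h_k|-C$, with constants that are locally uniform in $u$. Since $Z_k+(D^{-1}h_k)^{>i}=Z_{k-1}+\xi_k^{>i}$, this gives
\begin{equation}\label{e:E2}
|Z_k|^2+\Phi_\eta(v_k)+c|h_k|\le|Z_{k-1}|^2+2\scal{Z_{k-1}}{\xi_k}+|\xi_k|^2+C .
\end{equation}
If $v_0=u$, then for all $N\ge1$,
\begin{equation}\label{e:mom}
\E|Z_N|^2+\sum_{k=1}^N\E\big(\Phi_\eta(v_k)+|h_k|\big)\le CN,\qquad\sum_{k=1}^N\E|Z_k|^2\le CNa^2 .
\end{equation}
The first bound follows from \eqref{e:E2}. For the second, convexity gives $|Z_k|^3+3|Z_k|\scal{h_k}{v_k-u}\le|Z_{k-1}+\xi_k^{>i}|^3$, and Lemma~\ref{l:scales}(i) gives $\scal{h_k}{v_k-u}\ge c|Z_k|/a-C$. By \eqref{e:cube}, the mean $s=N^{-1}\sum_k\E|Z_k|^2$ then satisfies $s/a\le C\sqrt s+C$.

We also need to compare two chains whose blocks $>i$ obey \eqref{e:chain} with the same noise. Let $\Delta_k=D(v_k-v'_k)^{>i}$. Strong convexity of $f$ gives $\scal{h_k-h'_k}{v_k-v'_k}\ge\kappa|(v_k-v'_k)^1|^2$. Hence
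\begin{equation}\label{e:C}
2\scal{(h_k-h'_k)^{\le i}}{(v_k-v'_k)^{\le i}}\ge2\kappa|(v_k-v'_k)^1|^2+|\Delta_k|^2-|\Delta_{k-1}|^2 .
\end{equation}

\begin{proposition}\label{p:avg}
For $1\le i<m$ there is a maximal monotone operator $B_i$, with $O_i\subset\dom B_i\subset\overline{O_i}$, which has the following property. Let $O'_i$ be the set of $p\in O_i$ at which $B_i(p)$ is a singleton $\{b_i(p)\}$. If $p\in O'_i$ and $N/a_{i+1}^2\to\infty$ as $\eta\to0$, then the $i$-chain started at any fixed point above $p$ satisfies
\[
\frac1N\sum_{k=1}^Nh_k^{\le i}\to b_i(p)\quad\text{in probability.}
\]
Moreover, $B_1-\kappa I$ is maximal monotone.
\end{proposition}

The proof is by downward induction on $i$. It rests on the next lemma, which describes a chain during $\tau a^2$ steps. For $t\in[0,\tau]$, let
\[
Y^\eta(t)=v^{i+1}_{\lfloor a^2t\rfloor},\qquad W^\eta(t)=\frac1a\sum_{k\le a^2t}\xi_k^{i+1},\qquad K^\eta(t)=\frac1{a^2}\sum_{k\le a^2t}h_k^{\le i+1}.
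\]
We regard $K^\eta$ as a vector measure. Its convergence means weak convergence of the positive and negative parts of its coordinates.

\begin{lemma}\label{l:win}
Let $0\le i<m$ and $\tau\in\mathbb N$, and start the $i$-chain at a point $u$ above $p$. If $i<m-1$, assume Proposition~\ref{p:avg} for $i+1$. As $\eta\to0$, the triples $(W^\eta,Y^\eta,K^\eta)$ are tight, and the total variation of $K^\eta$ is uniformly integrable, with mean at most $C\tau$. Every limit in law satisfies $Y=u^{i+1}+W-K^{i+1}$, and the following holds.
\begin{enumerate}
\item[(i)] If $i=m-1$, then $K$ consists of atoms $h_k\in\partial\Phi(p,Y(k))$ at the integers.
\item[(ii)] If $i<m-1$, then $W$ is a Brownian motion with covariance $\Sigma_{i+1}$, and $dK\in B_{i+1}(p,Y)dt$. Also $\max_{k\le\tau a^2}|Dv_k^{>i+1}|=o_P(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:E2}, the total variation of $K^\eta$ is bounded by a multiple of $a^{-2}\sum_k(2\scal{Z_{k-1}}{\xi_k}+|\xi_k|^2+C)$. The martingale part is bounded in $L^2$ and the rest in $L^{3/2}$. This proves the assertions on the variation. If $i=m-1$ there are only $\tau$ steps, and (i) follows from Lemma~\ref{l:scales}(ii). Let $i<m-1$. Then $a\to\infty$, and Donsker's theorem applies to $W^\eta$.

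\emph{Equicontinuity.} Fix $\eps>0$. By \eqref{e:E2} and Doob's inequality, there is $\Lambda$ such that, with probability at least $1-\eps$, both $\max_k|Z_k|/a$ and $a^{-2}\sum_k\Phi_\eta(v_k)$ are at most $\Lambda$. Choose a finite set $\mathcal U$ of points above $p$ whose blocks $i+1$ form an $\eps$-net of
\[
\{y:\ (p,y)\in\overline{O_{i+1}},\ |y-u^{i+1}|\le\Lambda\}.
\]
For $u'\in\mathcal U$, inequality \eqref{e:E2} bounds the increments of $|D(v_k-u')|^2/a^2$ from above by those of $a^{-2}\sum_k(2\scal{D(v_{k-1}-u')}{\xi_k}+|\xi_k|^2+C)$. The latter process is tight by Aldous's criterion, and its jumps tend to zero. So there is $\varsigma>0$ such that, for small $\eta$ and with probability at least $1-\eps$, all these increments over time intervals of length $2\varsigma$ are at most $\eps^2$.

On these events, every $t$ is preceded, within time $\varsigma$, by an index $k$ with $\Phi_\eta(v_k)\le2\Lambda/\varsigma+C$. Points satisfying this bound stay bounded and can accumulate only in $\dom\Phi$. For small $\eta$, therefore, $|D(v_k-u')|\le2\eps a$ for some $u'\in\mathcal U$. This distance then stays below $3\eps a$ on $[t,t+\varsigma]$. It follows that $Y^\eta$ is tight, that the limits $(p,Y)$ are continuous paths in $\overline{O_{i+1}}$, and that $\max_k|Dv_k^{>i+1}|=o_P(a)$. The identity $Y^\eta=u^{i+1}+W^\eta-(K^\eta)^{i+1}$ passes to the limit.

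\emph{The inclusion.} Let $p'\in O'_{i+1}$. Run an $(i+1)$-chain $(v',h')$ from a point above $p'$ with the same noise, and let $K'^\eta(t)=a^{-2}\sum_{k\le a^2t}(h'_k)^{\le i+1}$. Apply \eqref{e:C} at level $i+1$. By the previous paragraph and \eqref{e:mom}, $|\Delta_0|=o(a)$ and $\sum_k|\Delta_k|^2=o_P(a^4)$. For smooth $\varphi\ge0$, summation by parts gives
\[
\int\varphi\,\scal{(p,Y^\eta)-p'}{dK^\eta-dK'^\eta}\ge-o_P(1).
\]
The variation of $K'^\eta$ is $O_P(1)$, and $K'^\eta(t)\to t\,b_{i+1}(p')$ in probability for each $t$, by Proposition~\ref{p:avg}. By equicontinuity, the integrand can be approximated uniformly by step functions on a fixed grid. So $dK'^\eta$ may be replaced by $b_{i+1}(p')dt$. Now pass to the limit for countable dense sets of $\varphi$ and $p'$, and apply Lemma~\ref{l:mon}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:avg}]
\emph{Construction of $B_i$.} By induction, Lemma~\ref{l:win} holds at level $i$. For each $p\in O_i$ choose $u(p)$ above $p$. For the chain started there, let $I_\eta(p,\tau)=K^\eta(\tau)^{\le i}/\tau$.

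Let $q$ and $q'$ be cluster points of $\E I_\eta(p,\tau)$ and $\E I_\eta(p',\tau)$, possibly along different sequences $\eta\to0$. Take corresponding limits $(W,Y,K)$ and $(W',Y',K')$. Since $W$ and $W'$ have the same law, the limits can be coupled with $W=W'$. By Lemma~\ref{l:mon}(ii), or by monotonicity of $\partial\Phi$ if $i=m-1$,
\[
\scal{(K-K')(\tau)^{\le i}}{p-p'}\ge\int\scal{Y-Y'}{d(Y-Y')}\ge-\tfrac12|u(p)-u(p')|^2 .
\]
By uniform integrability,
\begin{equation}\label{e:almost}
\scal{q-q'}{p-p'}\ge-|u(p)-u(p')|^2/(2\tau).
\end{equation}
For each $\tau$ and each $p$ in a countable dense subset of $O_i$, choose one cluster point $q(p,\tau)$. These are bounded in $\tau$. A diagonal argument gives $\tau_l\to\infty$ such that $q(p,\tau_l)\to b(p)$ for all these $p$. By \eqref{e:almost}, $b$ is monotone. Let $B_i$ be its extension from Lemma~\ref{l:mon}. By \eqref{e:almost} again, for any $p'\in O_i$, every limit as $l\to\infty$ of cluster points of $\E I_\eta(p',\tau_l)$ belongs to $B_i(p')$. Thus
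\begin{equation}\label{e:mean}
\lim_{l\to\infty}\limsup_{\eta\to0}|\E I_\eta(p',\tau_l)-b_i(p')|=0\qquad(p'\in O'_i).
\end{equation}

\emph{Long intervals.} Consider the chain in the statement, and let $\bar h=N^{-1}\sum_kh_k^{\le i}$. By \eqref{e:mom}, $\bar h$ is tight. Fix $p'\in O'_i$ and $l$, and let $N'=\lfloor\tau_la^2\rfloor$. By \eqref{e:mom}, on some residue class modulo $N'$ the sum of $\E|Z_k|^2$, $k\le N$, is at most $CNa^2/N'$.

Compare with the $i$-chain at $p'$ that is restarted from $u(p')$ at time $0$ and at all times in this class. Let $\bar h'$ be its average. Summing \eqref{e:C} between restarts gives
\[
\E\big[\scal{\bar h-\bar h'}{p-p'}_-\big]\le C/\tau_l+o(1),
\]
with $C$ independent of $l$. The complete periods contribute to $\bar h'$ an average of a growing number of independent copies of $I_\eta(p',\tau_l)$, which are uniformly integrable. The two incomplete periods contribute $O(N'/N)$ in $L^1$. So $\bar h'-\E I_\eta(p',\tau_l)\to0$ in $L^1$.

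Let $l\to\infty$ and use \eqref{e:mean}. Every limit in law $q$ of $\bar h$ satisfies $\scal{q-b_i(p')}{p-p'}\ge0$ almost surely. Taking a countable dense set of $p'$, Lemma~\ref{l:mon}(i) gives $q\in B_i(p)=\{b_i(p)\}$.

Finally, averaging \eqref{e:C} for two $1$-chains shows that $b_1-\kappa I$ is monotone. By uniqueness in Lemma~\ref{l:mon}(i), its maximal monotone extension is $B_1-\kappa I$.
\end{proof}

For $p\in O_i$, the limit $Y$ in Lemma~\ref{l:win} is a Markov process. We denote its semigroup by $P^p_t$. If $i=m-1$, it is the recursion
\begin{equation}\label{e:disc}
y_k=y_{k-1}+\xi_k^m-g_k,\qquad g_k\in\partial_y\Phi(p,y_k).
\end{equation}
If $i<m-1$, it solves \eqref{e:sde} for the operator $y\mapsto\{q^{i+1}:q\in B_{i+1}(p,y)\}$. This operator is maximal monotone, because the slice at $p$ meets the interior of $\dom B_{i+1}$ \cite[Exercise 12.46]{RW}. By \eqref{e:mom} and Fatou's lemma, Lemma~\ref{l:erg} applies. We call the invariant law $\Pi_p$.

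\begin{lemma}\label{l:short}
Let $p\in O_i$ and $(p,y)\in\overline{O_{i+1}}$. Let $N/a^2\to\tau$, where $\tau$ is an integer if $i=m-1$. Start the $0$-chain at points with $v_0^{\le i}\to p$ and $Dv_0^{>i}/a\to(y,0,\dots,0)$. Then $\sum_{k\le N}|h_k|=O_P(a^2)$, $v_N^{\le i}\to p$ in probability, and $Dv_N^{>i}/a\Rightarrow(Y,0,\dots,0)$, where $Y$ has law $P^p_\tau(y,\cdot)$.
\end{lemma}

\begin{proof}
Let $u$ lie above $p$. Apply \eqref{e:E2} to the $0$-chain, with center $(v_0^{\le i},u^{>i})$. Since $|Z_0|=O(a)$, we get $\max_k|Z_k|=O_P(a)$ and $\sum_k|h_k|=O_P(a^2)$. In particular $\max_k|v_k^{\le i}-p|=o_P(1)$. Now sum \eqref{e:C}, comparing with the $i$-chain started at $u$. This gives $|\Delta_N|^2/a^2\le|y-u^{i+1}|^2+o_P(1)$. Apply Lemma~\ref{l:win}, and let $u^{i+1}\to y$.
\end{proof}

\subsection{The law of the iterates at all diffusive scales}

We return to SPG, and set $\mathsf v_n=A_{\gamma_n}^{-1}w_n$. We have $|T-f|\le C|\cdot|^2$, and $T(x)-f(x)=o(|x|^2)$ at $0$. By Lemma~\ref{l:basic} and Theorem~\ref{t:1},
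\begin{equation}\label{e:UI}
\E|T(w_n)-f(w_n)|=o(\gamma_n),\qquad\Phi_{\gamma_n}(\mathsf v_n)=f(w_n)/\gamma_n\ \text{ is uniformly integrable}.
\end{equation}
So $(\mathsf v_n)$ is tight, and its limit laws are carried by $\dom\Phi$.

\begin{lemma}\label{l:model}
Let $N=n-n'\le C/\gamma_n$, with $\gamma_k\asymp\gamma_n$ on $[n',n]$, and let $|\tilde\gamma_k/\gamma_k-1|\le\eps\le1/2$ there. Define $x_{n'}=w_{n'}$ and $x_{k+1}=\prox_{\tilde\gamma_kf}(x_k+\tilde\gamma_k\xi_k)$. As $n\to\infty$,
\[
\E|w_n-w_{n'}|^2\le C\gamma_n^2N,\qquad\E|w_n-x_n|^2\le C(\eps+o(1))\gamma_n^2N .
\]
\end{lemma}

\begin{proof}
Sum \eqref{e:B} with $y=w_{n'}$ and use Theorem~\ref{t:1}. This gives the first bound. The same argument for $(x_k)$ gives $\sum_k\E f(x_{k+1})\le C\gamma_nN$.

We can write $w_{k+1}=\prox_{\gamma_kf}(w_k+\gamma_k\zeta_k-\gamma_k\varrho_k)$, where $\varrho_k=\nabla L(w_k)-\nabla L(0)-Hw_{k+1}$. By Lemma~\ref{l:basic} and the first bound with $N=1$, $\|\varrho_k\|_2=o(\sqrt{\gamma_n})$. Let $d_k=\gamma_k\zeta_k-\tilde\gamma_k\xi_k$. The subgradient inequalities for $f$ at $w_{k+1}$ and $x_{k+1}$ give
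\[
|w_{k+1}-x_{k+1}|^2\le|w_k-x_k+d_k-\gamma_k\varrho_k|^2+2\eps\gamma_k\big(f(w_{k+1})+f(x_{k+1})\big).
\]
Since $\E[d_k|\A_k]=0$, induction yields
\[
\|w_n-x_n\|_2\le\Big(\sum_k\|d_k\|_2^2+C\eps\gamma_n^2N\Big)^{1/2}+\sum_k\gamma_k\|\varrho_k\|_2 .
\]
We conclude by (A5) and $\gamma_nN\le C$.
\end{proof}

The operator $B_1-\delta I$ is maximal and strongly monotone. By It\^o's formula it satisfies the hypothesis of Lemma~\ref{l:erg}, for a Brownian motion with covariance $\Sigma_1$. Let $\pi_1$ be the invariant law, and define
\[
\pi_{i+1}(dp,dy)=\pi_i(dp)\,\Pi_p(dy)\qquad(1\le i<m-1).
\]
Each $\pi_i$ is absolutely continuous. Hence $\pi_i(O'_i)=1$.

\begin{proposition}\label{p:law}
For $1\le i<m$, $\mathsf v_n^{\le i}\Rightarrow\pi_i$.
\end{proposition}

\begin{proof}
\emph{The first block.} By tightness, $\mathsf v_n^1-w_n/\sqrt{\gamma_n}\to0$ in probability. Fix $\tau$ and a large $l$, and let $\eps=\tau/l$. Put $n_l=n$ and $n_{j-1}=n_j-\lfloor\eps/\gamma_{n_j}\rfloor$ for $j=l,\dots,1$. By (A4), $\gamma_{n_j}/\gamma_{n_{j-1}}\to1-2\delta\eps$. Apply Lemma~\ref{l:model} with $n'=n_0$ and $\tilde\gamma_k=\gamma_{n_j}$ on $[n_{j-1},n_j)$. It gives $\limsup_n\E|w_n-x_n|^2/\gamma_n\le C_\tau/l$.

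From any subsequence, extract one along which $w_{n_0}/\sqrt{\gamma_{n_0}}$ converges in law. The limit is carried by $\overline{O_1}$, and its second moment is bounded independently of $\tau$ and $l$. Apply Lemma~\ref{l:short}, with $i=0$, on each of the $l$ intervals. It shows that $x_n/\sqrt{\gamma_n}$ converges in law to the final point of the scheme in Lemma~\ref{l:split}, with $B=B_1$. Let $l\to\infty$, and then $\tau\to\infty$, using Lemma~\ref{l:erg}. Every limit law of $w_n/\sqrt{\gamma_n}$ equals $\pi_1$.

\emph{The next blocks.} Suppose that $\mathsf v_n^{\le i}\Rightarrow\pi_i$, where $1\le i<m$. Let $\mathsf m$ be a limit law of $\mathsf v_n^{\le i+1}$. Take $\eta=\gamma_n$, $\tau\in\mathbb N$ and $n'=n-\lfloor\tau a^2\rfloor$. Since $a^2=o(1/\gamma_n)$, we have $\gamma_k/\gamma_n\to1$ uniformly on $[n',n]$. Apply Lemma~\ref{l:model} with $\tilde\gamma_k=\eta$. The first $i$ blocks of $A_\eta^{-1}(w_n-w_{n'})$, and the first $i+1$ blocks of $A_\eta^{-1}(w_n-x_n)$, tend to zero in probability.

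Along a further subsequence, $(A_\eta^{-1}w_{n'})^{\le i+1}$ has a limit law $\mathsf m_\tau$, whose first marginal is $\pi_i$. By \eqref{e:UI}, the family $(\mathsf m_\tau)$ is tight. Condition on $w_{n'}$, and use the Skorokhod representation and Lemma~\ref{l:short}. For bounded Lipschitz $\varphi$ we obtain
\begin{equation}\label{e:eternal}
\int\varphi\,d\mathsf m=\int P^p_\tau[\varphi(p,\cdot)](y)\,\mathsf m_\tau(dp,dy).
\end{equation}
If $i<m-1$, then for each $p$ the integrand tends to $\int\varphi(p,\cdot)\,d\Pi_p$ as $\tau\to\infty$, uniformly for bounded $y$. By dominated convergence, $\mathsf m=\pi_{i+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:2}}

It remains to treat the last scale, which is not diffusive.

\begin{lemma}\label{l:disc}
Let $p\in O_{m-1}$. There are finite numbers $\overline\Phi(p)$ and $J(p)\in[0,\tr\Sigma_m]$ such that, from every starting point, the chain \eqref{e:disc} is tight and satisfies, in probability,
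\[
\frac1\tau\sum_{k=1}^\tau\Phi(p,y_k)\to\overline\Phi(p),\qquad
\frac1\tau\sum_{k=1}^\tau|g_k|^2\to J(p),\qquad
\frac1\tau\sum_{k=1}^\tau\scal{g_k}{y_k}\to\frac{\tr\Sigma_m-J(p)}2 .
\]
\end{lemma}

\begin{proof}
Let $y^*$ minimize $\Phi(p,\cdot)$. Then
\begin{equation}\label{e:bal}
|y_k-y^*|^2+2\scal{g_k}{y_k-y^*}+|g_k|^2=|y_{k-1}-y^*+\xi_k^m|^2,
\end{equation}
and $\scal{g_k}{y_k-y^*}\ge\Phi(p,y_k)-\Phi(p,y^*)\ge0$. So the Ces\`aro means of $\E(\Phi(p,y_k)+|g_k|^2)$ are bounded. As $|v|\le C(1+\Phi(v))$, there is a stationary ergodic solution $(y'_k,g'_k)$. By the ergodic theorem and Fatou's lemma, $\overline\Phi(p)=\E\Phi(p,y'_1)$ and $J(p)=\E|g'_1|^2$ are finite. Hence $\E|y'_1|<\infty$ and $\E g'_1=0$.

Drive both chains by the same noise, and let $\Delta_k=y_k-y'_k$. Then $|\Delta_k|\le|\Delta_0|$, and
\[
\sum_k\big(|g_k-g'_k|^2+2\scal{g_k-g'_k}{\Delta_k}\big)\le|\Delta_0|^2 .
\]
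This proves tightness and the second limit. By convexity,
\[
0\le\Phi(p,y_k)-\Phi(p,y'_k)-\scal{g'_k}{\Delta_k}\le\scal{g_k-g'_k}{\Delta_k}.
\]
The sequence $\Delta_k$ is bounded and its increments tend to zero. Grouping the $g'_k$ into long blocks and using the ergodic theorem, we get $\tau^{-1}\sum_k\scal{g'_k}{\Delta_k}\to0$. This proves the first limit.

Finally, average \eqref{e:bal}. The martingale differences $\scal{y_{k-1}-y^*}{\xi_k^m}$ are uniformly integrable, so their averages tend to zero. So do the averages of $g_k$. This proves the third limit, and also $J(p)\le\tr\Sigma_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
By Proposition~\ref{p:law} and Lemma~\ref{l:basic}, $\mathcal D$ exists and equals $\int|p|^2d\pi_1$. We show that the theorem holds with
\begin{equation}\label{e:VJ}
\mathcal V=\int\overline\Phi\,d\pi_{m-1},\qquad\mathcal J=\int J\,d\pi_{m-1}.
\end{equation}

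\emph{Existence of the limit.} Take a subsequence along which $\mathsf v_n\Rightarrow\mathsf m$. Then \eqref{e:eternal} holds with $i=m-1$. We use a theorem of Hermer, Luke and Sturm \cite{HLS}: an iteration of i.i.d.\ firmly nonexpansive maps of a Euclidean space that has an invariant law converges in law from every starting point. It applies to \eqref{e:disc}. For bounded Lipschitz $\varphi$, the functions $(P^p_{\tau+1}-P^p_\tau)[\varphi(p,\cdot)]$ therefore tend to zero. They are equi-Lipschitz, so the convergence is uniform on bounded sets.

By \eqref{e:eternal}, $\mathsf m$ is thus invariant under one step of \eqref{e:disc}. So are almost all its conditional laws given $p$. By Lemma~\ref{l:disc} and the ergodic theorem, $\Phi(p,\cdot)$ has mean $\overline\Phi(p)$ under every invariant law. Hence $\int\Phi\,d\mathsf m=\int\overline\Phi\,d\pi_{m-1}$.

Now apply Lemma~\ref{l:model} with $n'=n-1$ and $\tilde\gamma_{n-1}=\gamma_n$. We have $|w_n-x_n|=o_P(\gamma_n)$, and both points carry subgradients of $f$ of size $O_P(1)$. So $f(w_n)-f(x_n)=o_P(\gamma_n)$. By Lemma~\ref{l:short}, the subgradient $h_1$ of $\Phi_{\gamma_n}$ at $A_{\gamma_n}^{-1}x_n$ is $O_P(1)$. Lemma~\ref{l:scales}(ii) then shows that $f(w_n)/\gamma_n$ converges in law to the image of $\mathsf m$ under $\Phi$. By \eqref{e:UI}, $\E T(w_n)/\gamma_n\to\int\overline\Phi\,d\pi_{m-1}<\infty$. This value does not depend on the subsequence.

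\emph{The formula.} Put $\mathcal E_m=\Phi$, and $\mathcal E_i(p)=\scal{b_i(p)}{\Theta p}$ for $1\le i<m$ and $p\in O'_i$. For such $p$ and each $\tau$, take a limit $(W,Y,K)$ from Lemma~\ref{l:win}. By Proposition~\ref{p:avg} and a diagonal argument, $K(\tau)^{\le i}/\tau\to b_i(p)$ in probability as $\tau\to\infty$. By triangularity, $\Theta(p,y)=(\Theta p,\theta^{(i+1)}y+c_p)$ for some vector $c_p$. We claim that
\begin{equation}\label{e:vir}
\frac1\tau\int_0^\tau\mathcal E_{i+1}(p,Y)\,dt=\Big\langle\frac{K(\tau)^{\le i}}\tau,\Theta p\Big\rangle+\frac1\tau\int_0^\tau\scal{\theta^{(i+1)}Y+c_p}{dK^{i+1}},
\end{equation}
in the following two situations.

If $i=m-1$, the integrals are sums and \eqref{e:vir} is \eqref{e:euler}. Letting $\tau\to\infty$ and using Lemma~\ref{l:disc}, we get
\begin{equation}\label{e:r1}
\overline\Phi(p)=\mathcal E_{m-1}(p)+\tfrac12\big(\tr\Sigma_m-J(p)\big).
\end{equation}
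In particular, $\mathcal E_{m-1}$ is $\pi_{m-1}$-integrable.

Let $i<m-1$, and suppose that $\mathcal E_{i+1}$ is $\pi_{i+1}$-integrable. For $\pi_{i+1}$-almost every starting point, $(p,Y(t))\in O'_{i+1}$ for almost all $t$. Then \eqref{e:vir} follows from Lemma~\ref{l:mon}(ii) and \eqref{e:normal}. By the ergodic theorem, its left side tends to $\int\mathcal E_{i+1}(p,\cdot)\,d\Pi_p$. Since $Y(\tau)$ is tight, $K(\tau)^{i+1}/\tau\to0$. It\^o's formula for $|Y|^2$ and \eqref{e:mom} give $\tau^{-1}\int_0^\tau\scal Y{dK^{i+1}}\to\frac12\tr\Sigma_{i+1}$. Thus, for $\pi_i$-almost every $p$,
\begin{equation}\label{e:r2}
\int\mathcal E_{i+1}(p,\cdot)\,d\Pi_p=\mathcal E_i(p)+\tfrac12\theta^{(i+1)}\tr\Sigma_{i+1},
\end{equation}
and $\mathcal E_i$ is $\pi_i$-integrable.

Finally, apply It\^o's formula to the squared norm of the stationary process with law $\pi_1$. With \eqref{e:normal}, it gives $\int\scal{b_1(p)}p\,d\pi_1=\frac12\tr\Sigma_1+\delta\mathcal D$. Since $\theta^{(1)}=1/2$, this reads
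\[
\int\mathcal E_1\,d\pi_1=\tfrac12\theta^{(1)}\tr\Sigma_1+\tfrac\delta2\,\mathcal D .
\]
Integrate \eqref{e:r1} and \eqref{e:r2}, add them to this identity, and recall that $\theta^{(m)}=1$. The result is \eqref{e:formula}.
\end{proof}

\section{Examples}\label{s:ex}

We take $\gamma_n=c_1n^{-\vartheta}$ with $\vartheta<1$, so that $\delta=0$. In each example the coordinate directions form a system of axes.

\subsection{Power penalties}
Let $R(w)=\sum_j|w_j|^q$ with $1<q<2$. Then $\ell_j=\eta^{1/q}$ if $\wb_j=0$, and $\ell_j=\eta^{1/2}$ otherwise. No axis is linear, so
\[
\mathcal V=\frac14\sum_{\wb_j\ne0}\Sigma_{jj}+\frac1{2q}\sum_{\wb_j=0}\Sigma_{jj}.
\]
The second sum comes from coordinates that vanish on the scale $\sqrt{\gamma_n}$.

\subsection{The $\ell_1$ penalty}
Let $R(w)=\sum_j|w_j|$, $s=\nabla L(\wb)$ and $\mathcal I=\{j:|s_j|<1\}$. The axes in $\mathcal I$ are linear. All others have $\theta_j=1/2$, including those with $\wb_j=0$ and $|s_j|=1$, where strict complementarity fails. The recursion \eqref{e:disc} splits into the scalar chains $y_j\mapsto\prox_{|\cdot|}(y_j+\xi_j-s_j)$. By Lemma~\ref{l:disc}, with expectations taken under stationary laws of these chains,
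\[
\mathcal V=\frac14\sum_{j\notin\mathcal I}\Sigma_{jj}+\sum_{j\in\mathcal I}\E\big[|y_j|+s_jy_j\big].
\]

\subsection{A semidefinite constraint}
Let $R$ be the indicator function of the positive semidefinite matrices, with the Frobenius norm. Suppose that $\wb=0$ and that $\nabla L(0)$ is block diagonal, with blocks $0$ and $S\succ0$. Multiplying the blocks $11$, $12$ and $22$ by $\eta^{1/2}$, $\eta^{3/4}$ and $\eta$ is a congruence, and preserves the cone. These are the lengths of the axes. The off-diagonal block counts twice, so
\[
\mathcal V=\tfrac14\,\E|\xi_{11}|^2+\tfrac34\,\E|\xi_{12}|^2+\tfrac12\big(\E|\xi_{22}|^2-\mathcal J\big).
\]

\section{Conclusion}

In finite dimension and under nondegenerate noise, the rate that \cite{RVV} established for the squared distance also holds for the objective gap of the last iterate. For definable regularizers, its leading constant is governed by the exponents of the sublevel sets. Two questions remain open here. We do not know whether (A3) is needed in Theorem~\ref{t:1}. Also, our proof gives a constant that grows rapidly with the dimension, and the best dependence is yet to be found.

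\appendix
\section{Proofs of auxiliary results}\label{s:app}

\begin{proof}[Proof of Lemma~\ref{l:mon}]
(i) Every monotone operator has a maximal monotone extension whose domain lies in the closed convex hull of the original domain \cite[Chapter 21]{BC}. Any such extension of $b$ is contained in $B$, and is locally bounded on $U$. It suffices to prove that $B$ is monotone.

Let $q\in B(x)$, $q'\in B(x')$, $\bar x=(x+x')/2$ and $o\in U'$. Put $p_\eps=(1-\eps)\bar x+\eps o\in U$. Let $q_\eps$ be a cluster point of $b(p)$ as $p\to p_\eps$ in $U'$. Monotonicity of $b$ gives $\scal{q_\eps-b(o)}{\bar x-o}\ge0$. Hence
\[
\scal q{x-p_\eps}+\scal{q'}{x'-p_\eps}\ge2\scal{q_\eps}{\bar x-p_\eps}\ge2\eps\scal{b(o)}{\bar x-o}.
\]
Letting $\eps\to0$ gives $\scal{q-q'}{x-x'}\ge0$.

(ii) By (i), a countable dense subset of $U'$ defines the same operator $B$. For $p$ in this subset, the absolutely continuous and singular parts of the measure in \eqref{e:incl} are both nonnegative. This gives the stated properties of the two parts of $K$. These properties imply \eqref{e:incl} for all $q\in B(p)$, and also the last inequality.
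\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:erg}]
The semigroup is Feller, so an invariant law exists by the Krylov--Bogolyubov argument. For uniqueness we use an asymptotic coupling, as in \cite{HMS}. Let $Y'$ start at $y'$ and solve \eqref{e:sde} with the additional drift $\omega(Y-Y')dt$, where $\omega>0$. Then $|Y(t)-Y'(t)|\le e^{-\omega t}|y-y'|$. By Girsanov's theorem, the law of $W+\omega\int(Y-Y')dt$ has relative entropy at most $C\omega|y-y'|^2$ with respect to the law of $W$. By Pinsker's inequality, the bounded Lipschitz distance between the laws at time $t$ of the solutions from $y$ and $y'$ is at most $(e^{-\omega t}+C\sqrt\omega)|y-y'|$. Taking $\omega=t^{-1/2}$ proves uniqueness and convergence.

Let $Y$ be stationary. By Fubini's theorem there is $t>0$ at which $K$ is almost surely differentiable. If $Y(t)$ lies on the boundary of $\dom B$, with an outer unit normal $\mathsf n$, then
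\[
\scal{\mathsf n}{W(t+s)-W(t)}\le|K(t+s)-K(t)|=O(s)\qquad(s\downarrow0).
\]
For a nondegenerate Brownian motion this has probability zero. So $Y(t)$ is interior. Thus, from some rational time $s<t$ until $t$, the path stays in one of countably many balls on which $B$ is bounded. There it is a Brownian motion with bounded drift. By Girsanov's theorem, the law of $Y(t)$ charges no Lebesgue null set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:split}]
Let $Y^l$ be the path of the scheme, and $K^l$ the measure from \eqref{e:sde} along it. Define $\delta_\eps=\delta+O(\eps)$ by $e^{\delta_\eps\eps}=(1-2\delta\eps)^{-1/2}$. Put $\alpha(t)=e^{\delta_\eps(t-j\eps)}$ for $(j-1)\eps<t\le j\eps$. Then $\widetilde Y=\alpha Y^l$ is continuous, starts at $y$, ends at $Y^l(\tau)$, and satisfies
\[
d\widetilde Y=\delta_\eps\widetilde Y\,dt+\alpha\,(dW-dK^l),\qquad\alpha=1+O(\eps).
\]
Let $u$ be interior to $\dom B$. Since $B$ is bounded near $u$, Lemma~\ref{l:mon}(ii) gives, for large $l$,
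\[
\scal{\widetilde Y-u}{\alpha\,dK^l}\ge c\,|dK^l|-C(1+|\widetilde Y|)dt .
\]
Apply It\^o's formula to $|\widetilde Y-u|^2$, and then Gronwall's lemma. It follows that $\sup|\widetilde Y|$ and the variation of $K^l$ are bounded in probability, uniformly in $l$ and in bounded $y$. The same holds for the solution $(Y,K)$ with drift $\delta Y$. Since $\scal{Y-Y^l}{dK-dK^l}\ge0$,
\begin{align*}
d|Y-\widetilde Y|^2\le{}&2\delta|Y-\widetilde Y|^2dt+C\eps(1+|Y|+|\widetilde Y|)^2\big(dt+|dK|+|dK^l|\big)\\
&+2(1-\alpha)\scal{Y-\widetilde Y}{dW}.
\end{align*}
The integrals of the last two terms tend to zero in probability, uniformly on $[0,\tau]$. Gronwall's lemma completes the proof.
\end{proof}

\end{document}
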